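# ON GRADIENT RELAXATION FOR FUNCTIONALS WITH MANY STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic step-size rule under which gradient descent decreases a functional at every step and its values tend to the *global* minimum, for almost every value of one scale parameter and almost every starting point. The functional is coercive and $C^2$ on a Euclidean space. At each stationary point above the minimum its Hessian must be nonsingular and Hölder continuous, with simple eigenvalues if it is positive definite. This condition is generic among $C^3$ functionals, and its spectral requirement at local minima cannot be weakened. No rate is claimed in this generality. For convex functionals, with the accuracy, the gradient bound and the radius of the initial sublevel set fixed, the number of steps is polylogarithmic in the Hessian bound, uniformly in the dimension.

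**1.** Let $\Phi$ be a functional on the Euclidean space $\mathcal E_p$, with gradient $g(x)$ and Hessian $H(x)$. A process
$$x_{n+1}=x_n-\gamma_n g(x_n),\qquad \gamma_n>0, \tag{1}$$
is a **gradient relaxation** if $\Phi(x_{n+1})<\Phi(x_n)$ at every step. I. M. Glazman ⁽¹⁾ considered the class $K$ defined by three conditions: 1°. $\Phi\in C^2$. 2°. $\Phi(x)\to\infty$ as $|x|\to\infty$. 3°. $\Phi$ has only one stationary point. He found a single algorithm for the multipliers $\gamma_n$ that makes (1) a minimizing sequence for every $\Phi\in K$.

The main purpose of this note is to dispense with 3°. Call a stationary point $z$ **spurious** if $\Phi(z)>\min\Phi$. The class $K^*$ is defined by 1°, 2° and the following condition.

3\*. At each spurious point $z$ the matrix $H(z)$ is nonsingular, and $\|H(x)-H(z)\|=O(|x-z|^\alpha)$ as $x\to z$, for some $\alpha>0$. If $H(z)$ is positive definite, its eigenvalues are simple.

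Nothing is required at global minimizers, so $K\subset K^*$. Our algorithm gives a minimizing sequence from almost all initial data on $K^*$, and from all initial data on $K$ (Theorem 1). It uses the same information as Glazman's: the gradients at the iterates, and finitely many values of $\Phi$ on each gradient ray. Theorem 2 concerns the scope of 3\*, and Theorem 3 bounds the number of steps in the convex case.

**2.** The convergence theorems known to us for (1) on general nonconvex functionals have local conclusions. Armijo's rule ⁽²⁾ gives stationary limit points. Strict saddles are avoided from almost every start with a small constant multiplier ⁽³⁾, and also with a stabilized line search ⁽⁴⁾. None of these results excludes a spurious local minimum. Random search ⁽⁵⁾ and annealing ⁽⁶⁾ do reach the global minimum, but they leave the gradient ray.

We use the approach to a spurious minimum to turn the ray toward lower ground. For a positive definite quadratic, the reciprocals of the eigenvalues, taken as multipliers, end the process in $p$ steps (see ⁽⁷⁾). If the eigenvalues are simple, a small change of these multipliers leaves a residual gradient pointing in any desired direction, provided no eigencomponent of the initial gradient is too small. The main difficulty is to secure this proviso for an unknown nonquadratic functional, with every step a relaxation. We do so by a volume estimate, which also disposes of saddles. The view of iteration parameters as controls is known in linear algebra ⁽⁸, ⁹⁾.

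**3.** Put $T_\gamma x=x-\gamma g(x)$. To **try** $\gamma$ at $x$ means to move to $T_\gamma x$ if $\Phi(T_\gamma x)<\Phi(x)$, and to stay at $x$ otherwise. Only actual moves count as steps. For a scale parameter $\xi\in[1,2]$ define the increasing finite sets
$$\Gamma_k=\{\xi j2^{-k}:\ j=1,\dots,4^k\},\qquad k\ge1.$$

In this item $\Phi\in K^*$, $z$ is a spurious point and $H=H(z)$. Spurious points are isolated, so there are at most countably many. Let $\lambda_1>\dots>\lambda_q$ be the distinct positive eigenvalues of $H$, with spectral projections $P_i$. Let $s(\gamma)$ be the least singular value of $I-\gamma H$. As $x\to z$, with $g=g(x)$ and $\gamma$ bounded, Taylor's formula gives
$$g(T_\gamma x)=(I-\gamma H)g+o(|g|), \tag{2}$$
$$\Phi(x)-\Phi(T_\gamma x)=\gamma\left[|g|^2-\tfrac\gamma2(Hg,g)+o(|g|^2)\right], \tag{3}$$
$$\Phi(x)-\Phi(z)=\tfrac12(H^{-1}g,g)+o(|g|^2),\qquad |x-z|=O(|g|). \tag{4}$$

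**Lemma 1.** *Almost every $\xi$ has the following properties.*

*a) If $\gamma$ is a positive rational multiple of $\xi$, preimages of null sets under $T_\gamma$ are null.*

*b) For each spurious point there is $c\in(0,1)$ such that $s(\gamma)\ge c\,8^{-k}$ for all $k$ and all $\gamma\in\Gamma_k$.*

**Proof.** The argument for a) is known (cf. ⁽⁴, ¹⁰⁾). Each point lies in at most $p$ of the closed sets $Z_\gamma=\{x:\det(I-\gamma H(x))=0\}$, so at most countably many of them have positive measure. Outside $Z_\gamma$ the map $T_\gamma$ is a local diffeomorphism. Thus a) fails for at most countably many $\xi$.

For b), only positive eigenvalues $\lambda$ matter. If $|1-\xi j2^{-k}\lambda|<8^{-k}$ for some $\xi\in[1,2]$, then $j2^{-k}\lambda>1/4$. Hence such $\xi$ fill an interval of length at most $8^{1-k}$, and the union over $j$ has measure at most $8\cdot2^{-k}$. Apply the Borel–Cantelli lemma, and discard the countably many $\xi$ for which some $1-\xi j2^{-k}\lambda$ vanishes. ∎

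When $s(\gamma)>0$, let $U_\gamma$ be the largest open ball about $z$, of radius at most 1, on which $\gamma\|H(x)-H\|\le s(\gamma)/2$. A step with multiplier $\gamma$ from a point of $U_\gamma$ is called **regular**.

**Lemma 2.** *For every Borel set $S$,*
$$\operatorname{mes}(U_\gamma\cap T_\gamma^{-1}S)\le \frac{2^p\operatorname{mes}S}{|\det(I-\gamma H)|}.$$

**Proof.** On the convex set $U_\gamma$ the derivative of $(I-\gamma H)^{-1}T_\gamma$ is within $1/2$ of $I$. This map is therefore injective there, with Jacobian at least $2^{-p}$. ∎

**Lemma 3.** *There is a constant $C$, depending only on $H$, with the following property. Let $0<\varepsilon<1/4$ and*
$$\varepsilon/2\le1-\gamma_i\lambda_i\le2\varepsilon\qquad(i=1,\dots,q). \tag{5}$$
*Start at a point $x$ sufficiently close to $z$ (depending on $\varepsilon$) and try $\gamma_1,\dots,\gamma_q$ in turn. Any index with $|P_ig(x)|\le2\varepsilon|g(x)|$ may be omitted. Then all gradients encountered have norm at most $C|g(x)|$. If the final point $x'$ satisfies $\Phi(x')\ge\Phi(z)$, then $|g(x')|\le C\varepsilon|g(x)|$.*

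**Proof.** Measure gradients in units of $|g(x)|$. Take $x$ so close to $z$ that the remainder in (2) is at most $\varepsilon|g|$ throughout. By (2), all gradients are $O(1)$, and a component $P_jg$ that is $O(\varepsilon)$ stays $O(\varepsilon)$.

We show by induction that $P_ig=O(\varepsilon)$ once the index $i$ has been treated. If $i$ is omitted, this held from the start. If the step is made, it follows from (2) and (5). Suppose the trial fails. Write the current gradient as $g'+g''$, where $g'=\sum_{j<i}P_jg=O(\varepsilon)$. The eigenvalues $\lambda$ belonging to $g''$ satisfy $\gamma_i\lambda\le1$. So (3) gives
$$0\ge\tfrac12|g''|^2-O(|g'|^2)-o(|g|^2),$$
whence $g''=O(\varepsilon)$.

Thus the part of $g(x')$ in the positive subspace of $H$ is $O(\varepsilon)$. By (4) and $\Phi(x')\ge\Phi(z)$, the part in the negative subspace is $O(\varepsilon)$ too. ∎

**Lemma 4.** *Let $H$ be positive definite, with orthonormal eigenvectors $e_1,\dots,e_p$ belonging to $\lambda_1>\dots>\lambda_p$. Given $w\in\mathcal E_p$ and $\varepsilon,\rho>0$, there is $\eta\in(0,1)$ with the following property. For every unit vector $v$ with all $|(v,e_i)|\ge\varepsilon/2$, the numbers*
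$$\gamma_i=\frac1{\lambda_i}\left(1-\frac{\eta\,(w,e_i)}{c_i\,(v,e_i)}\right),\qquad c_i=\prod_{j\ne i}\left(1-\frac{\lambda_i}{\lambda_j}\right), \tag{6}$$
*are positive, and the vectors $u_0=v$, $u_i=(I-\gamma_iH)u_{i-1}$ satisfy*
$$|u_{i-1}|^2-\tfrac{\gamma_i}2(Hu_{i-1},u_{i-1})>0\quad(1\le i\le p),\qquad |u_p/\eta-w|<\rho/2. \tag{7}$$

**Proof.** All estimates as $\eta\to0$ are uniform in $v$. We have $\gamma_i=1/\lambda_i+O(\eta)$. The components of $u_{i-1}$ with index $j<i$ are $O(\eta)$. Its $i$-th component stays away from zero, because the eigenvalues are distinct. For $j\ge i$ and small $\eta$ we have $1-\gamma_i\lambda_j/2\ge1/4$. This proves the first inequality. The second follows from
$$(u_p,e_i)=(1-\gamma_i\lambda_i)\,(c_i+O(\eta))\,(v,e_i)=\eta(w,e_i)+O(\eta^2).\qquad∎$$

**4.** We now describe the algorithm. If the gradient ever vanishes, the process stops and the sequence is continued as a constant.

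A **descent step** from $x_n$ is defined as follows. Let $t_n$ be the sum of the multipliers of all earlier descent steps, and put
$$D(\gamma)=\frac{\Phi(x_n)-\Phi(T_\gamma x_n)}{\gamma|g(x_n)|^2},\qquad D(0)=1.$$
Run through $\gamma=\xi,\xi/2,\xi/4,\dots$ until $D(\gamma)\ge1/2$ or $\gamma\le(1+t_n)^{-2}$. If the last value has $D(\gamma)>0$, use it; the step is then called **ordinary**. Otherwise bisect $[0,\gamma]$, keeping $D>1/(n+2)$ at the left end and $D\le0$ at the right end. Use the first midpoint with $0<D\le1/(n+2)$; this is a **level** step. Level steps are needed only for Theorem 3.

Let $\Omega=\{x:\Phi(x)\le\Phi(x_0)\}$. Let $M\ge2$ bound $\|H(x)\|$ on a ball containing $T_\gamma\Omega$ for all $\gamma\in[0,2]$. The algorithm does not use $M$. Since
$$D(\gamma)=|g(x_n)|^{-2}\int_0^1\big(g(T_{u\gamma}x_n),g(x_n)\big)\,du,$$
the function $D$ is Lipschitz on $[0,2]$ with constant $M/2$. This has three consequences:

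- The bisection ends after $O(\log(M(n+2)))$ trials.
- Every descent multiplier is at least $1/(2M)$, and every level multiplier is at least $1/M$.
- Once $(1+t_n)^2\ge M$, every descent step is ordinary and has $D\ge1/2$. It is then an Armijo step.

A **model** consists of an integer $q\in\{1,\dots,p\}$, numbers $a_1>\dots>a_q>0$, an orthonormal basis $e_1,\dots,e_p$, numbers $\varepsilon,\eta\in(0,1)$ and a vector $w$. Fix, independently of $\Phi$, a control sequence of models that enters every nonempty open set of models infinitely often. An enumeration of the models with rational coordinates will do.

The process runs in stages $k=p,p+1,\dots$. Stage $k$ uses the $k$-th model and the number $r_k=2^{-k^2}$. It has three parts.

**A.** Make descent steps, at least one, until $|g|\le r_k^2$. Let $n$ be the total number of steps made so far.

**B.** Perform the following cycle at most $k^2n$ times. If $q=p$ and $|(g,e_i)|\ge\varepsilon|g|$ for all $i$, pass to C. Otherwise try the multipliers $(1-\varepsilon)/a_i$ for $i=1,\dots,q$ in turn. When $q=p$, omit the first index for which the preceding inequality failed. If all $k^2n$ cycles are completed, the stage ends.

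**C.** Let $\bar g$ be the current gradient. Try in turn the $p$ multipliers (6), computed with $a_i$ in place of $\lambda_i$ and $v=\bar g/|\bar g|$. Then consider the **jump** whose multiplier is the least integer multiple of $\xi$ not below $1/(\eta|\bar g|)$. Make the jump if it decreases $\Phi$ by at least $1/k$. The stage ends.

In B and C each multiplier except that of the jump is first rounded to the nearest element of $\Gamma_k$, downward in a tie. If $|g|>r_k$ at any moment in B or C, the stage ends at once.

Every step is a relaxation, found after finitely many trials. Every multiplier is a positive rational multiple of $\xi$.

**5.** The main result is the following.

**Theorem 1.** *Let $\Phi\in K^*$. For almost every $\xi\in[1,2]$ and almost every $x_0\in\mathcal E_p$, the gradient relaxation of item 4 satisfies*
$$\lim_{n\to\infty}\Phi(x_n)=\min_{\mathcal E_p}\Phi .$$
*In particular, $x_n$ then converges to the global minimizer if it is unique. If there are no spurious points, as for $\Phi\in K$, these conclusions hold for all $\xi$ and $x_0$.*

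**Proof.** We first show that $g(x_n)\to0$ for all $\xi$ and $x_0$. We may assume that the process does not stop. Parts B and C are finite, so there are infinitely many descent steps and $t_n\to\infty$. Eventually each descent step decreases $\Phi$ by at least $|g(x_n)|^2/(4M)$. Hence $g(x_n)\to0$ along descent steps, every part A ends, and $k\to\infty$. All other steps start from points with $|g|\le r_k$. So $g(x_n)\to0$. Since $\Omega$ is compact, the last assertion of the theorem follows.

Now fix $\xi$ as in Lemma 1. There are countably many finite sequences of rational multiples of $\xi$. By Lemma 1a, therefore:

(∗) *For any null set $Y$, the points $x_0$ whose process ever enters $Y$ form a null set.*

In particular, we may disregard processes that stop at a spurious point.

Consider an infinite process with $\mu=\lim\Phi(x_n)>\min\Phi$. Its limit points are spurious points on the level $\mu$, and there are finitely many of these. By (4), a jump in stage $k$ is considered only at a point with $\Phi-\mu=O(r_k^2)$. So no jump is made for large $k$. The other steps of B and C have length at most $2^{k+1}r_k$, and descent steps have length at most $2|g(x_n)|$. Thus $|x_{n+1}-x_n|\to0$, and $x_n$ converges to one spurious point $z$, with $\Phi(x_n)>\Phi(z)$ for all $n$.

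It remains to fix $z$ and prove that the set $X$ of starting points of such processes is null. We use the notation of item 3. If $q=0$, then $X$ is empty by (4), so let $q\ge1$.

*For $x_0\in X$, all steps from some index on are regular.* Indeed, the late descent multipliers lie in a finite set of numbers $\xi2^{-j}$. Each of them belongs to $\Gamma_k$ for large $k$, and its ball $U_\gamma$ is a fixed neighborhood of $z$. A step of B or C starts within $O(r_k)$ of $z$. On a ball of this radius,
$$\gamma\|H(x)-H\|=O(2^kr_k^\alpha)=o(8^{-k}),$$
and Lemma 1b applies.

We next choose a model adapted to $z$ and independent of $x_0$. Take $a_i=\lambda_i$ for $i=1,\dots,q$. Take $\varepsilon<1/4$ with $C\varepsilon\le1$; it will be restricted further below, in terms of $H$ alone. If $H$ is indefinite, then $q<p$ and the remaining data are arbitrary. If $H$ is positive definite, then $q=p$ by 3\*. In this case let $e_i$ be the eigenvectors, let $\check x$ be a global minimizer, and put $w=z-\check x$. Choose $\rho>0$ so that $\Phi<\Phi(z)-\rho$ on the ball $|x-\check x|<\rho$, and take $\eta$ from Lemma 4.

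Call $k$ **suitable** if the $k$-th model has the same $q$ and lies within $\delta$ of the chosen model. There are infinitely many suitable $k$. Take $\delta$ small enough that, for large suitable $k$, the following hold in terms of the chosen model:

- The rounded multipliers of B satisfy (5).
- An omitted index has $|P_ig|\le2\varepsilon|g|$ at the start of its cycle.
- On passage to C, all $|P_ig|\ge\varepsilon|g|/2$.

*For $x_0\in X$ and small $\delta$, part C is not reached in large suitable stages.* This is clear if $q<p$. Let $q=p$ and suppose C is reached. The vectors $v$ of Lemma 4 form a compact set, so the inequalities (7) hold with a uniform margin. As $\delta\to0$ and $k\to\infty$, the rounded multipliers of C tend to the numbers (6), uniformly in $v$. By (2), (3) and (7), we can therefore fix $\delta$, independently of $x_0$, so that for large suitable $k$ all $p$ trials succeed and the resulting gradient $g$ satisfies
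$$\left|\frac{g}{\eta_k|\bar g|}-w\right|<\frac{3\rho}4 .$$
Here $\eta_k$ is the parameter of the $k$-th model. The gradients involved are $O(r_k^2)$, so the stage is not interrupted. The current point tends to $z$, and rounding the jump multiplier moves the endpoint by at most $2|g|\to0$. So the jump ends within $\rho$ of $z-w=\check x$. For $k>1/\rho$ it is made and takes $\Phi$ below $\Phi(z)$, a contradiction.

Part B is not interrupted in these stages either. By Lemma 3 and $C\varepsilon\le1$, its gradients never exceed $Cr_k^2<r_k$. Hence in every large suitable stage all $L=k^2n$ cycles are completed. By Lemma 3 and (4), they end in the ball
$$|x-z|\le(C\varepsilon)^{L}. \tag{8}$$

We estimate the measure of the points for which this can happen. Let $\nu_i$ be the multiplicity of $\lambda_i$. For small $\varepsilon$, (5) gives $|\det(I-\gamma_iH)|\ge c'\varepsilon^{\nu_i}$, with $c'>0$ depending only on $H$. The steps made in one cycle satisfy
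$$\sum\nu_i\le p-1, \tag{9}$$
because either $H$ has a negative eigenvalue or an index is omitted.

For large suitable $k$ and $n\ge1$, let $Y_{k,n}$ be the set of points that can be carried into the ball (8) by regular steps of the following form. First come at most $n$ steps with multipliers in $\Gamma_k$. Then come $L=k^2n$ groups of steps, each using a subsequence of the multipliers of part B of stage $k$ that satisfies (9).

There are at most $(4^k+1)^n2^{pL}$ such sequences of multipliers. Applying Lemma 2 to each of them gives
$$\operatorname{mes}Y_{k,n}\le(4^k+1)^n\,2^{pL}\,\big(2\cdot8^k/c\big)^{pn}\,\big(C'\varepsilon^{1-p}\big)^{L}\,2^p(C\varepsilon)^{pL}\le C_1^{kn}(C_2\varepsilon)^{k^2n}.$$
Here $C'$ and $C_2$ depend only on $H$, and $C_1$ does not depend on $k$ or $n$. Our last restriction on $\varepsilon$ is $C_2\varepsilon\le1/2$. The bound is then at most $(C_1^k2^{-k^2})^n$, which is summable over $n\ge1$ and large $k$. By the Borel–Cantelli lemma, the set $Y$ of points that lie in $\bigcup_nY_{k,n}$ for infinitely many suitable $k$ is null.

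Let $x_0\in X$. Choose $m$ so that all steps from $x_m$ on are regular and have multipliers in the set $\Gamma_k$ of their stage. By (8), $x_m\in Y$. So $X$ is null by (∗). ∎

The theorem does not bound the time spent near a spurious minimum. The search through the models is exhaustive, and the worst-case cost of global minimization is exponential in $p$ for any method ⁽¹¹⁾.

**6.** We now examine how restrictive condition 3\* is.

**Theorem 2.** *a) Let $\Phi\in C^3$ be bounded below. For almost every positive definite matrix $B$ and almost every vector $b$, the functional $\Phi(x)+\frac12(Bx,x)+(b,x)$ belongs to $K^*$.*

*b) Let $A$ be a positive semidefinite matrix that is singular or has a multiple eigenvalue. There is a coercive $\Phi\in C^\infty$ with a spurious local minimum at $0$ and $H(0)=A$, for which no choice of multipliers makes (1) minimizing from any point of a certain nonempty open set.*

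**Proof.** a) Coercivity and the Hölder condition are clear. Let $N_B$ be the set of $x$ for which $H(x)+B$ is singular or has a multiple eigenvalue. For each $x$, the symmetric matrices $B$ with $x\in N_B$ form a null set. By Fubini's theorem, $N_B$ is null for almost every $B$. Its image under the $C^1$ map $x\mapsto-g(x)-Bx$ is then null. If $b$ lies outside this image, no stationary point of the perturbed functional lies in $N_B$.

b) We take $\Phi=\Psi-\chi$, where $\Psi\ge0$ is specified below. The function $\chi$ is smooth, is supported in a closed ball $V\not\ni0$, and exceeds $\Psi$ at the center of $V$. Then $\min\Phi<0$, so it suffices to keep the process outside $V$.

If $A$ is nonsingular, let $\Psi=\frac12(Ax,x)$. Let $P$ be the orthogonal projection onto a plane inside an eigenspace of $A$, and choose $V$ with $0\notin PV$. While $x_n\notin V$, the vector $Px_{n+1}$ is a multiple of $Px_n$. So the process avoids $V$ whenever $Px_0\ne0$ and the line spanned by $Px_0$ misses the disc $PV$.

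If $A$ is singular, let $P$ be the orthogonal projection onto its kernel, and put $\Psi=\frac12(Ax,x)+\psi(|Px|^2)$. Here $\psi\ge0$ is smooth, vanishes on $[0,1]$ and tends to infinity. Choose $V\subset\{|Px|>1\}$. If $|Px_0|<1$, then $Px_n=Px_0$ for all $n$. ∎

**7.** Finally we estimate the number of steps for convex functionals. Write $\Delta$ for the required accuracy in $\Phi$, $R$ for a bound on the distance to a minimizer, and $G$ for a bound on the gradient.

The classical estimate for gradient relaxation is $O(MR^2/\Delta)$. Long-step rules ⁽¹², ¹³⁾, which need not be relaxations, lower the exponent but still give a power of $M$. The subgradient method needs $O(G^2R^2/\Delta^2)$ steps ⁽¹¹⁾, but it is not a relaxation. Level steps preserve the relaxation property and reduce the dependence on $M$ to a power of $\log M$. The closest precedent known to us is the observation of Asl and Overton ⁽¹⁴⁾ that, on one family of piecewise linear functions, the longest step allowed by a weak decrease test avoids jamming.

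**Theorem 3.** *Let $\Phi$ be convex and satisfy 1° and 2°. Suppose that $\|H(x)\|\le M$ on $\mathcal E_p$, where $M\ge2$. Suppose that $|g(x)|\le G$ and $|x-\check x|\le R$ on $\Omega$, where $\check x$ is a minimizer. For every $\xi$ and $\Delta>0$, the algorithm of item 4 reaches $\Phi(x_n)-\min\Phi\le\Delta$ within*
$$C_0(\log M)^d\ \text{ steps},\qquad d=\lfloor G^2R^2/\Delta^2\rfloor,$$
*using at most $C_0(\log M)^{d+1}$ values of $\Phi$. The constant $C_0$ depends only on $G,R,\Delta$, and not on $p$.*

**Proof.** "Bounded" will mean bounded in terms of $G,R,\Delta$. Consider the indices $n$ before the accuracy is reached, and write $g_n=g(x_n)$. By convexity $(g_n,x_n-\check x)>\Delta$, so $|g_n|>\Delta/R$. Hence part B is entered only for bounded $k$, and then $p\le k$ is bounded too. Each execution of B and C multiplies the number of steps by a bounded factor, and uses a proportional number of trials. So it suffices to count the descent steps, which form a bounded number of runs.

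For a descent step,
$$|x_{n+1}-\check x|^2\le|x_n-\check x|^2-2\Delta\gamma_n+\gamma_n^2|g_n|^2. \tag{10}$$
If $D\ge1/2$, the last term is at most $4(\Phi(x_n)-\Phi(x_{n+1}))$. Otherwise $\gamma_n\le(1+t_n)^{-2}$, and that term is at most $2G^2[(1+t_n)^{-1}-(1+t_{n+1})^{-1}]$. These terms therefore sum to at most $4GR+2G^2$. Summing (10) over each run shows that $t_n$ is bounded. An ordinary step has $\gamma_n>\frac12(1+t_n)^{-2}$, so the number of ordinary steps is bounded.

Choose $\beta\in(0,\Delta/(GR))$ and $\theta,h\in(0,1)$ such that
$$\frac1{d+1}+3\theta<\beta^2,\qquad \Delta-G^2h\ge\beta GR.$$
The level steps with $n\ge1/\theta$ split into a bounded number of blocks of consecutive indices, on each of which $t_n$ varies by at most $h$. Fix a block, with first point $y$. On it $(g_n,y-\check x)\ge\Delta-G^2h$. So every convex combination of its gradients has norm at least $\beta G$. Also, for $m<n$ in the block,
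$$(g_n,x_m-x_n)\le\Phi(x_m)-\Phi(x_n)\le\theta G^2(t_n-t_m). \tag{11}$$

Call indices $m_1<n_1\le m_2<n_2\le\dots\le m_l<n_l$ of the block a **chain** of length $l$ if
$$t_{n_l}-t_{n_i}\le\theta\tau_i\quad\text{for all }i,\qquad\text{where }\tau_i=t_{n_i}-t_{m_i}.$$
The vector $u_i=(x_{m_i}-x_{n_i})/\tau_i$ is a convex combination of the $g_n$ with $m_i\le n<n_i$. For $n_i\le n\le n_l$, (11) gives
$$\tau_i(g_n,u_i)=(g_n,x_{m_i}-x_n)+(g_n,x_n-x_{n_i})\le\theta(1+\theta)G^2\tau_i+\theta G^2\tau_i.$$
Thus $(u_i,u_j)\le3\theta G^2$ for $i\ne j$. As in the usual bound for systems of almost obtuse vectors,
$$\beta^2G^2\le\Big|\frac1l\sum_iu_i\Big|^2\le\frac{G^2}l+3\theta G^2.$$
Hence there is no chain of length $d+1$.

Put $J=1+\lfloor\log M/\log(1+\theta)\rfloor$. We claim that any $2(J+1)^{l-1}$ consecutive indices of the block contain a chain of length $l$. This is clear for $l=1$. Take $2(J+1)^l$ consecutive indices, the first being $m$. For the others, $1/M\le t_n-t_m\le1$. Group them by the integer part of
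$$\frac{\log(M(t_n-t_m))}{\log(1+\theta)}.$$
There are at most $J$ groups, each consisting of consecutive indices. One has at least $2(J+1)^{l-1}$ members, and by induction it contains a chain of length $l$. If $m'$ is its first member, then $t_n-t_{m'}\le\theta(t_{m'}-t_m)$ throughout the group. Placing the pair $m<m'$ in front gives a chain of length $l+1$, which proves the claim.

So each block has fewer than $2(J+1)^d$ steps, and the bound on the number of steps follows. Each descent step uses a bounded number of halvings and $O(\log(M(n+2)))$ bisections, which gives the bound on the number of values. ∎

This estimate improves on a power of $M$ when the accuracy is fixed and $M$ is large. We do not know whether the exponent $d$ can be reduced.
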